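# Minimum-Power $k$-Edge-Connectivity: Ratio $k+o(k)$, and No Ratio Below $k$ Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

## Abstract

In an undirected network with edge costs, each node pays for its most expensive incident edge, and the total payment is the power of the network. The *Min-Power $k$-Edge-Connected Subgraph* problem (MP$k$-ECS) asks for a $k$-edge-connected spanning subgraph of least power. Kortsarz, Mirrokni, Nutov and Tsanko gave ratio $2k-1/3$ for this problem, and ratio $4r_{\max}$ for its generalization Min-Power Steiner Network. We give a deterministic algorithm for MP$k$-ECS with ratio $k+O(k^{2/3}\log^{1/3}k)$. We also prove that, unless NP ⊆ BPP, ratio $k-\varepsilon$ cannot be achieved in polynomial time for any fixed $k\ge2$ and $\varepsilon>0$, even on simple graphs with $0,1$-costs. Under this assumption the approximation threshold of MP$k$-ECS is therefore $(1+o(1))k$, and the ratio $4r_{\max}$ is optimal up to a factor of 4. In contrast, the node-connectivity version of the problem is known to admit a constant ratio.

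## 1 Introduction

### 1.1 Motivation

A wireless station pays only for its longest link, and its shorter links then cost it nothing. The saving is largest in fault-tolerant networks, where every station has many links. A basic question is how much of this saving an efficient algorithm can collect.

Kortsarz, Mirrokni, Nutov and Tsanko [13] studied this question for both node failures and link failures. For node failures, they showed that minimizing power is as easy as minimizing cost, up to a constant factor and an additive $O(\log n)$ term in the ratio. For link failures their ratios grow linearly with the required connectivity, although the corresponding min-cost problems admit ratio 2. We show that this linear growth is necessary unless NP ⊆ BPP. For uniform requirements we also determine its coefficient.

### 1.2 Notation and basic definitions

A *network* $\mathcal G=(V,\mathcal E;c)$ is an undirected graph on $n$ nodes with nonnegative rational edge costs. Parallel edges are allowed unless the graph is said to be simple. We identify a spanning subgraph with its edge set.

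For $F\subseteq\mathcal E$, let $p_F(v)$ be the largest cost of an edge of $F$ at $v$; a maximum over the empty set is 0. The *power* of $F$ is $p(F)=\sum_v p_F(v)$, and its *cost* is $c(F)=\sum_{e\in F}c(e)$. We have $p(F)\le 2c(F)$ and $p(F\cup I)\le p(F)+p(I)$.

For $X\subseteq V$, let $d_F(X)$ be the number of edges of $F$ with exactly one end in $X$. Then $F$ is *$k$-edge-connected* if $d_F(X)\ge k$ whenever $\emptyset\ne X\subsetneq V$. Directed edges are called *arcs*, and $\delta^{out}_A(X)$ is the set of arcs of $A$ that leave $X$. For a vector $x$ we write $x(Q)=\sum_{a\in Q}x_a$. All instances are assumed feasible, and $\mathsf{opt}$ denotes the optimal value.

### 1.3 Problem Formulation

**Min-Power $k$-Edge-Connected Subgraph** (MP$k$-ECS):
*Instance:* A network $\mathcal G$ and an integer $k$.
*Objective:* Minimize $p(F)$ over all $k$-edge-connected $F\subseteq\mathcal E$.

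**Min-Power Steiner Network** (MPSN):
*Instance:* A network $\mathcal G$ and integer requirements $r(u,v)$, the largest being $r_{\max}$.
*Objective:* Minimize $p(F)$ over all $F\subseteq\mathcal E$ that join each pair $u,v$ by $r(u,v)$ edge-disjoint paths.

The **Node-Weighted Steiner Network** problem has the same constraints as MPSN. There the nodes have weights, and one minimizes the total weight of the nodes used.

### 1.4 Previous work

**Previous results on edge-connectivity:** Calinescu and Wan [5] obtained ratio $2k$ for MP$k$-ECS, and Hajiaghayi et al. [10] obtained ratio $O(\sqrt n)$. Our starting point is the following.

**Theorem 1.1 ([13])** *MP$k$-ECS can be approximated within $2k-1/3$, and MPSN within $4r_{\max}$.*

The first of these algorithms begins with a spanning tree. A better tree algorithm, such as that of Grandoni [9], improves only the additive constant. To our knowledge, no ratio $(2-\varepsilon)k$ was known for large $k$.

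Lando and Nutov [15] gave evidence, based on the Densest Subgraph problem, that MP$k$-ECS has no polylogarithmic ratio when $k$ is part of the input. This does not exclude a ratio such as $O(\sqrt k)$. Indeed, for a single pair of nodes in a simple graph, Nutov [20] obtained ratio $2\sqrt{2k}$. For Node-Weighted Steiner Network, ratio $O(r_{\max}\log n)$ is given in [18].

**Previous results on degrees and node-connectivity:** For min-power degree requirements, the ratio was reduced from $O(\log^4n)$ [10] to $O(\log n)$ [13], then to $O(\log k)$ [7], and recently to 2 by Belgi and Nutov [3]. The same authors gave a constant ratio for the min-cost $k$-node-connected subgraph problem [4]. By a reduction from [10], the min-power $k$-node-connected subgraph problem thus has a constant ratio for all $k$.

### 1.5 Our Contribution

**Theorem 1.2** *MP$k$-ECS with $k\ge 2$ admits a deterministic polynomial time algorithm with ratio $k+O(k^{2/3}\log^{1/3}k)$. Here $k$ may be part of the input.*

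The leading term is best possible.

**Theorem 1.3** *Fix an integer $k\ge2$ and $\varepsilon>0$. Unless NP ⊆ BPP, MP$k$-ECS has no polynomial time $(k-\varepsilon)$-approximation algorithm, even on simple graphs with costs in $\{0,1\}$.*

**Corollary 1.4** *Fix $k\ge2$ and $\varepsilon>0$. Unless NP ⊆ BPP, neither MPSN nor Node-Weighted Steiner Network has a polynomial time $(k-\varepsilon)$-approximation algorithm on instances with $r_{\max}=k$.*

The same construction gives a lower bound in terms of $n$ that needs no assumption about Densest Subgraph.

**Theorem 1.5** *Fix $\varepsilon\in(0,1)$. Unless NP ⊆ BPTIME$(n^{\mathrm{polylog}\,n})$, MP$k$-ECS with $k$ part of the input has no polynomial time $2^{\log^{1-\varepsilon}n}$-approximation algorithm, even on simple graphs with costs in $\{0,1\}$.*

**Remark** Theorem 1.2 improves on Theorem 1.1 only for sufficiently large $k$. Our reductions are randomized, and the costs they produce are not geometric. For MPSN, the best coefficient of $r_{\max}$ remains open between 1 and 4.

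Section 2 proves Theorem 1.2, and Section 3 proves the lower bounds.

### 1.6 Min-power versus min-cost: an example

Take $m$ disjoint *clients* and a *hub*, each a clique of cost zero on more than $k$ nodes. Every client needs $k$ edges to the hub. Suppose that all such edges have cost 1, and that every client has three options.

- A private matching. If all clients use it, the power is $2km$.
- A star with its center in the client and $k$ private leaves. The power is then $(k+1)m$.
- A star whose $k$ leaves are common to all clients. The power is then $m+k$.

All three solutions have cost $km$. Hence even an exact min-cost algorithm may lose a factor close to $2k$. Theorem 1.2 says that on every instance one can essentially collect the saving that the second option gives over the first. Theorem 1.3 says that the further saving from shared leaves can be hidden.

### 1.7 Techniques used

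The algorithm raises the connectivity by a factor of about $3/2$ in each phase. A phase solves a directed linear program and groups the fractional arcs into small stars, as in the star decomposition of [13, Lemma 3.1]. The power of such a star is, on average, close to its cost rather than twice its cost.

The difficulty is to round whole stars while losing only a $1+o(1)$ factor in price and $o(k)$ in connectivity, independently of $n$. We round one binary digit at a time, as in [17]. Each step adapts the quasi-uniform sampling method of Varadarajan [24] and Chan et al. [6]; see also [2]. That method needs a set system in which the number of small traces is linear in the size of the ground set. Small cuts lack this property, already on a cycle. Using tree packings as in Karger [11], we split each relevant cut into two pieces and show that the pieces do have it.

The lower bounds sample a sparse graph from a projection game. Such sampling is a standard way to prove hardness for bounded parameters [23, 14, 16]. The usual analysis is a union bound over all labelings, whose quality depends on the alphabet size. We instead enumerate a solution along a spanning forest. Each node then contributes a factor that is independent of the alphabet, and each surplus edge contributes a factor that vanishes with the soundness. Applied to 2-to-1 games [8, 12], this yields exactly the constant $k$.

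## 2 Proof of Theorem 1.2

Throughout this section, $\mathsf{opt}$ refers to the given MP$k$-ECS instance. We use the following result of [13, Lemma 4.2].

**Lemma 2.1** *Given a $\lambda$-edge-connected $F\subseteq\mathcal E$ with $0\le\lambda<k$, one can find in polynomial time $I\subseteq\mathcal E-F$ such that $F\cup I$ is $(\lambda+1)$-edge-connected and $p(I)\le2\,\mathsf{opt}$.*

Our main lemma halves this rate when many units of connectivity are bought together.

**Lemma 2.2** *Given a $\lambda$-edge-connected $F\subseteq\mathcal E$ and an integer $\kappa$ with $\lambda<\kappa\le\min\{k,3\lfloor\lambda/2\rfloor\}$, one can find in polynomial time $I\subseteq\mathcal E-F$ such that $F\cup I$ is $\kappa$-edge-connected and*
$$p(I)\le\big(\kappa-\lambda+O(\kappa^{2/3}\log^{1/3}\kappa)\big)\,\mathsf{opt}.$$

The algorithm for Theorem 1.2 is:

1. Starting from $F=\emptyset$, use Lemma 2.1 to reach connectivity $\lambda=\min\{k,4\}$.
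2. While $\lambda<k$, apply Lemma 2.2 with $\kappa=\min\{k,3\lfloor\lambda/2\rfloor\}$, and set $F\leftarrow F\cup I$ and $\lambda\leftarrow\kappa$.

Step 1 uses power at most $8\,\mathsf{opt}$. In Step 2 the terms $\kappa-\lambda$ sum to at most $k$. Since $3\lfloor\lambda/2\rfloor\ge6\lambda/5$ for $\lambda\ge4$, the values of $\kappa$ before the last one grow geometrically. So the error terms sum to $O(k^{2/3}\log^{1/3}k)$, and Theorem 1.2 follows.

It remains to prove Lemma 2.2. We may assume that $F$ is not already $\kappa$-edge-connected. Put $t=\kappa-\lambda$ and fix a root $s\in V$. Let $\mathcal A$ contain two opposite arcs of cost $c(e)$ for every $e\in\mathcal E-F$. Consider the constraints
$$x\in[0,1]^{\mathcal A},\qquad d_F(X)+x(\delta^{out}_{\mathcal A}(X))\ge\kappa\quad\text{for all }\emptyset\ne X\subseteq V-s.\tag{1}$$

Let $a_1,\dots,a_d$ be the arcs leaving a node $v$, in order of nonincreasing cost. With $c(a_{d+1})=0$, define the *fractional power* of $v$ by
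$$P_v(x)=\sum_{i=1}^d\big(c(a_i)-c(a_{i+1})\big)\max_{j\le i}x_{a_j}.$$
This is the area of the union of the rectangles $[0,c(a_i)]\times[0,x_{a_i}]$. Let $P(x)=\sum_vP_v(x)$.

The case $t=1$ of the next lemma is contained in [19, 13].

**Lemma 2.3** *Some integral $x$ satisfies (1), $c\cdot x\le t\cdot\mathsf{opt}$, and $P(x)\le\mathsf{opt}$.*

**Proof:** Let $F^*$ be an optimal solution. The arcs arising from $F^*-F$ satisfy (1). Let $A$ be an inclusion minimal subset of them that still does, and let $x$ be its incidence vector. Then $P_v(x)\le p_{F^*}(v)$ for every $v$. So it suffices to show that at most $t$ arcs of $A$ leave any node $v$.

The function $g(X)=d_F(X)+|\delta^{out}_A(X)|$ is submodular. Call a nonempty $X\subseteq V-s$ *tight* if $g(X)=\kappa$. By submodularity and (1), the intersection of two tight sets containing $v$ is tight. By minimality, every arc of $A$ with tail $v$ leaves some tight set. The intersection $X$ of these sets is tight, and all these arcs leave it. Their number is therefore at most $\kappa-d_F(X)\le t$. □

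Let $h$ be the largest power of 2 with $h\le(\kappa/\ln\kappa)^{1/3}$, so $1\le h\le\kappa$. Minimizing $(1+1/h)\,c\cdot x+4hP(x)$ subject to (1) is a linear program, with one extra variable for each maximum in $P$. The constraints (1) can be separated by max-flow. Thus by Lemma 2.3 we can compute $x$ satisfying (1) and
$$(1+1/h)\,c\cdot x+4hP(x)\le(t+\kappa/h+4h)\,\mathsf{opt}.\tag{2}$$

A *bundle* is a nonempty set $B$ of at most $h$ arcs with a common tail. Its *price* is $w(B)=c(B)+\max_{a\in B}c(a)$, which bounds the power of its underlying edges.

A *weighting* $z$ assigns values $z_B\in[0,1]$ to a family of pairwise disjoint bundles. Its price is $w(z)=\sum_Bz_Bw(B)$. We put $z_a=z_B$ for $a\in B$, and $z_a=0$ if $a$ is in no bundle.

Call a nonempty $X\subseteq V-s$ *deficient* if $d_F(X)<\kappa$. Let $J=\lceil\log_2|\mathcal A|\rceil$.

**Lemma 2.4** *One can compute a weighting $z$, with all values multiples of $2^{-J}/h$, such that $w(z)\le(t+\kappa/h+4h)\,\mathsf{opt}$ and*
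$$d_F(X)+z(\delta^{out}_{\mathcal A}(X))\ge\kappa-\kappa/h-1\quad\text{for every deficient }X.\tag{3}$$

**Proof:** Discard the arcs with $x_a<2^{-J}$; their total value is at most 1. Every other arc has $2^{-i}\le x_a<2^{1-i}$ for some $0\le i\le J$. Round $x_a$ down to a multiple $z_a$ of $2^{-i}/h$. Then $z_a\ge(1-1/h)x_a$, so (1) implies (3).

A *class* consists of all retained arcs with a given tail and a given value $z_a$. Sort each class $K$ by nonincreasing cost and cut it into consecutive bundles of size $h$, the last one possibly smaller. Give these bundles the common value $z_K$ of the class.

In every bundle except the first, the largest cost is at most the average cost in the preceding bundle. Hence the prices of the bundles of $K$ sum to at most $(1+1/h)c(K)+\max_{a\in K}c(a)$, and
$$w(z)\le(1+1/h)\,c\cdot x+\sum_Kz_K\max_{a\in K}c(a).$$

Fix a tail $v$, and let $b_i$ be the largest cost of an arc $a$ leaving $v$ with $x_a\ge2^{-i}$. At most $h$ classes at $v$ have their value in $[2^{-i},2^{1-i})$. So $v$ contributes at most $\sum_ih2^{1-i}b_i$ to the last sum.

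The union of rectangles defining $P_v(x)$ covers the disjoint strips $(0,b_i]\times(2^{-i-1},2^{-i}]$. Thus $\sum_i2^{-i-1}b_i\le P_v(x)$, and the contribution of $v$ is at most $4hP_v(x)$. Now apply (2). □

We next describe the sets whose weights the rounding will preserve. By the theorem of Tutte and Nash-Williams, $F$ contains $\lfloor\lambda/2\rfloor$ edge-disjoint spanning trees, and they can be found in polynomial time (see [22]). Fix such trees. For one of them, $T$, the *$T$-path* of an arc is the path in $T$ from its tail to its head.

Let $f$ be an edge of $T$ together with a direction, and let $g$ be an edge of $T$. Define:

- $Q_T(f)$, the set of arcs of $\mathcal A$ whose $T$-path traverses $f$ in the given direction;
- $Q_T(f,g)$, the set of arcs of $Q_T(f)$ whose $T$-path does not use $g$.

Sets of either form are called *pieces*. There are $O(\kappa n^2)$ of them.

**Lemma 2.5** *If $X$ is deficient, then $\delta^{out}_{\mathcal A}(X)$ is a disjoint union of at most two pieces.*

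**Proof:** Since $d_F(X)<3\lfloor\lambda/2\rfloor$, some tree $T$ has exactly one or two edges between $X$ and $V-X$. Direct them out of $X$. If there is one such edge $f$, then $\delta^{out}_{\mathcal A}(X)=Q_T(f)$.

If there are two, $f$ and $g$, then an arc leaves $X$ if and only if its $T$-path uses exactly one of them, and uses it outwards. So $\delta^{out}_{\mathcal A}(X)$ is the disjoint union of $Q_T(f,g)$ and $Q_T(g,f)$. □

A *trace* on $A\subseteq\mathcal A$ is a nonempty set of the form $Q\cap A$, where $Q$ is a piece.

**Lemma 2.6** *For every $A\subseteq\mathcal A$ and every integer $D\ge1$, there are at most $32\kappa D|A|$ distinct traces on $A$ of size at most $D$.*

**Proof:** There are at most $\kappa/2$ trees, so it suffices to prove the bound $64D|A|$ for one tree $T$. Assume $A\ne\emptyset$.

Take the minimal subtree of $T$ containing the at most $2|A|$ ends of the arcs of $A$. Suppress its nodes of degree 2 that are not such ends. The resulting tree has fewer than $4|A|$ edges. Edges of $T$ on the same suppressed path, directed alike, give the same set $Q_T(f)\cap A$. Hence there are fewer than $8|A|$ distinct nonempty sets $Y=Q_T(f)\cap A$.

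Fix such a set $Y$ and one directed edge $f$ defining it. For an edge $g$ of $T$, let $Y_g$ be the set of arcs of $Y$ whose $T$-path uses $g$. The traces arising from $Y$ are $Y$ itself and the nonempty sets $Y-Y_g$. The choice $g=f$ gives the empty set.

Suppose that $g$ lies on the tail side of $f$. An arc of $Y$ belongs to $Y_g$ exactly when its tail lies in the component of $T-g$ that does not contain $f$. These components form a laminar family. Therefore the corresponding sets $Y_g$, together with $\emptyset$, form a laminar family on $Y$. The edges on the head side of $f$ give a second laminar family in the same way.

In each of the two families, at most $4D$ members miss at most $D$ elements of $Y$:

- If $|Y|\le2D$, the whole family has at most $2|Y|\le4D$ members.
- If $|Y|>2D$, the members in question pairwise intersect. So they form a chain, which has at most $D+1$ members.

Thus $Y$ gives rise to at most $8D$ traces of size at most $D$. □

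The following lemma removes one binary digit from a weighting. Its error does not depend on $n$.

**Lemma 2.7** *Let $j\ge1$, and let $z$ be a weighting whose values are multiples of $2^{-j}$. One can compute in deterministic polynomial time a weighting $z'$ of the same bundles, whose values are multiples of $2^{1-j}$, such that $w(z')\le(1+2^{-j}/\kappa)\,w(z)$ and*
$$\min\{\kappa,z'(Q)\}\ge\min\{\kappa,z(Q)\}-\epsilon_j\quad\text{for every piece }Q,\tag{4}$$
*where $\epsilon_j=O\big(2^{-j/2}\sqrt{h\kappa(j+\log\kappa)}\big)$.*

**Proof:** Put
$$D=2^{j+1}\kappa,\qquad L=\Big\lceil\sqrt{2hD\,\lceil\log_2(64\kappa^2hD^22^j)\rceil}\,\Big\rceil,\qquad\epsilon_j=2^{-j}L.$$
Since $h\le\kappa$, the number $\epsilon_j$ has the stated order. Call a bundle *odd* if its value is an odd multiple of $2^{-j}$. Only odd bundles will change their values.

*Ordering the odd bundles.* By Lemma 2.6, the union of any $i$ bundles has at most $32\kappa Dhi$ traces of size at most $D$. Each such trace meets at most $D$ bundles. So one of the $i$ bundles meets at most $32\kappa hD^2$ of these traces.

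Repeatedly place such a bundle last among the remaining ones. This orders the odd bundles as $B_1,\dots,B_N$ with the following property. Let $A_i=B_1\cup\dots\cup B_i$, and let $\mathcal T_i$ be the family of traces on $A_i$ that have size at most $D$ and meet $B_i$. Then $|\mathcal T_i|\le32\kappa hD^2$.

*Choosing signs.* For $\sigma\in\{-1,1\}^N$ and an arc set $Z$, write $\sigma(Z)=\sum_i\sigma_i|Z\cap B_i|$. Let $n_i(\sigma)$ be the number of $Z\in\mathcal T_i$ with $\sigma(Z)<-L$, and define
$$\Psi(\sigma)=\sum_iw(B_i)\big(\sigma_i+2n_i(\sigma)\big).$$
If $|Z|\le D$, then $\sum_i|Z\cap B_i|^2\le hD$. For uniformly random $\sigma$, Hoeffding's inequality therefore gives
$$\Pr[\sigma(Z)<-L]\le e^{-L^2/(2hD)}\le(64\kappa^2hD^22^j)^{-1}.$$
Hence $\mathbb E[\Psi]\le(2^{-j}/\kappa)\sum_iw(B_i)$.

We find $\sigma$ with $\Psi(\sigma)\le\mathbb E[\Psi]$ by the method of conditional expectations. There are polynomially many traces. Each $\sigma(Z)$ is a sum of independent terms, each an integer of absolute value at most $h$. So the required probabilities can be computed exactly by dynamic programming.

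Set $\sigma'_i=1$ if $n_i(\sigma)>0$, and $\sigma'_i=\sigma_i$ otherwise. Let $z'_{B_i}=z_{B_i}+2^{-j}\sigma'_i$. All values are now multiples of $2^{1-j}$ in $[0,1]$.

*The price.* We have $\sigma'_i\le\sigma_i+2n_i(\sigma)$ and $z_{B_i}\ge2^{-j}$. Therefore
$$w(z')-w(z)\le2^{-j}\Psi(\sigma)\le(2^{-j}/\kappa)\sum_i2^{-j}w(B_i)\le(2^{-j}/\kappa)\,w(z).$$

*The pieces.* Fix a piece $Q$. Let $i$ be the largest index with $|Q\cap A_i|\le D$, where $A_0=\emptyset$. We claim that $\sigma'(Q\cap A_i)\ge-L$.

Let $l\le i$ be the largest index for which $B_l$ meets $Q$ and $n_l(\sigma)=0$. If there is none, then every term of $\sigma'(Q\cap A_i)$ is nonnegative. Otherwise $Q\cap A_l\in\mathcal T_l$, so $\sigma'(Q\cap A_l)\ge\sigma(Q\cap A_l)\ge-L$. The bundles $B_{l+1},\dots,B_i$ add only nonnegative terms, and the claim follows.

If $i=N$, the claim gives $z'(Q)\ge z(Q)-\epsilon_j$. If $i<N$, then $|Q\cap A_i|>D-h\ge2^j\kappa$. Every arc of $A_i$ has $z_a\ge2^{-j}$, so $z(Q\cap A_i)\ge\kappa$. The claim now gives $z'(Q)\ge z'(Q\cap A_i)\ge\kappa-\epsilon_j$. In both cases (4) holds. □

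**Proof of Lemma 2.2:** Start with the weighting $z$ of Lemma 2.4, and apply Lemma 2.7 for $j=J+\log_2h,\dots,2,1$. The final weighting is integral. Let $A$ be the union of its bundles of value 1, and let $I_0$ be the underlying edge set of $A$. Then
$$p(I_0)\le e^{1/\kappa}w(z)\le\big(t+\kappa/h+4h+O(1)\big)\,\mathsf{opt}.$$

Let $\epsilon=\sum_j\epsilon_j=O(\sqrt{h\kappa\log\kappa})$, and let $X$ be deficient. Two opposite arcs cannot both leave $X$, so $d_{I_0}(X)\ge|\delta^{out}_A(X)|$. Apply (4) to the at most two pieces given by Lemma 2.5. Since $\min\{\kappa,\cdot\}$ is subadditive, we get, using (3),
$$d_{I_0}(X)\ge\min\{\kappa,z(\delta^{out}_{\mathcal A}(X))\}-2\epsilon\ge\kappa-d_F(X)-\kappa/h-1-2\epsilon.$$

Every cut has a side that avoids $s$. Hence the edge-connectivity of $F\cup I_0$ falls short of $\kappa$ by at most $\kappa/h+1+2\epsilon$. We restore each missing unit by Lemma 2.1. The total power added is at most
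$$\big(t+O(\kappa/h+h+\sqrt{h\kappa\log\kappa})\big)\,\mathsf{opt}=\big(t+O(\kappa^{2/3}\log^{1/3}\kappa)\big)\,\mathsf{opt}.$$
□

## 3 Proof of Theorems 1.3 and 1.5

A *projection game* $\Pi$ is a bipartite multigraph with sides $U,W$, without isolated nodes, whose $q$ edges are called *constraints*. Every node $v$ has a nonempty set $\Sigma_v$ of at most $R$ labels. Every constraint $e=uw$, with $u\in U$ and $w\in W$, has a map $\pi_e:\Sigma_u\to\Sigma_w$.

A labeling $\phi$ *satisfies* $e$ if $\pi_e(\phi(u))=\phi(w)$. The value $\mathrm{val}(\Pi)$ is the largest fraction of constraints satisfied by one labeling. The game is *$D$-to-1* if every label has at most $D$ preimages under each $\pi_e$. We use two known results.

**Theorem 3.1 (2-to-1 Games Theorem [8, 12])** *For every $\beta>0$ there is $R$ such that, for 2-to-1 games with at most $R$ labels per node, it is NP-hard to distinguish $\mathrm{val}(\Pi)\ge1-\beta$ from $\mathrm{val}(\Pi)\le\beta$.*

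The version with weighted constraints is equivalent, by rounding the weights and duplicating constraints.

**Theorem 3.2 ([1, 21])** *There is a constant $\gamma\in(0,1]$ with the following property. For every $\ell$, a 3SAT formula of size $n_0$ can be mapped in time $n_0^{O(\ell)}$ to a projection game with $R=7^\ell$. The game has value 1 if the formula is satisfiable, and value at most $R^{-\gamma}$ otherwise.*

Let $\Pi$ be a $D$-to-1 game. Given positive integers $k,h$ and a number $\beta\in(0,1]$, put
$$\rho=200kh,\quad M=\lceil Rq\rho/\beta\rceil,\quad m=qMh,\quad\Delta=Dh\rho,\quad\eta=2k^2h\rho\sqrt\beta.$$
We construct a random network as follows.

1. For each $u\in U$, create $Mh\deg(u)$ *clients* of type $u$, which makes $m$ clients in all. A client $C$ of type $u$ consists of *label nodes* $(C,a)$ for $a\in\Sigma_u$, and $k$ *reserve nodes*.
2. For each $w\in W$, create $M\deg(w)$ *suppliers* of type $w$, which makes $m/h$ suppliers in all. A supplier $S$ of type $w$ consists of label nodes $(S,b)$ for $b\in\Sigma_w$. The *hub* consists of all suppliers and $km$ further reserve nodes.
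3. Make each client a clique of cost 0, and do the same for the hub.
4. Join the reserve nodes of the clients to those of the hub by a perfect matching of *reserve edges*, each of cost 1.
5. For every client label node $x=(C,a)$ of type $u$ and every supplier label node $y=(S,b)$ of type $w$, add the edge $xy$ of cost 1 independently with probability
$$\mu(xy)=\frac{\rho\cdot|\{e:\ e\text{ joins }u\text{ and }w,\ \pi_e(a)=b\}|}{M\deg(u)\deg(w)}.$$

Let $\Gamma$ be the graph on the label nodes formed in Step 5. We have $\mu(xy)\le\rho/M\le1$. Summing over the constraints at $u$, and respectively at $w$, gives
$$\sum_y\mu(xy)=\rho\le\Delta,\qquad\sum_x\mu(xy)\le Dh\rho=\Delta.\tag{5}$$

The network is simple, and each clique of Step 3 has more than $k$ nodes. So a subgraph containing all edges of cost 0 is $k$-edge-connected if and only if every client has at least $k$ edges to the hub. Therefore:

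(∗) *$\mathsf{opt}$ is the least number of nodes spanned by a set of cost 1 edges that contains exactly $k$ edges at each client.*

The reserve edges guarantee that such a set exists. The two lemmas below give the gap.

**Lemma 3.3** *If $\mathrm{val}(\Pi)\ge1-1/\rho$, then $\mathsf{opt}\le(1+2/h)m$ with probability at least $9/10$.*

**Lemma 3.4** *If $\mathrm{val}(\Pi)\le\beta$ and $\eta\le1$, then for every integer $0\le\tau<km$,*
$$\Pr[\mathsf{opt}\le\tau]\le e^m(128\Delta)^\tau\eta^{km-\tau}.$$

**Proof of Theorem 1.3:** Choose $h$ with $(kh-1)/(h+2)>k-\varepsilon$, and take $D=2$. Then $\Delta$ depends only on $k$ and $h$, and not on $\beta$ or $R$. So we can choose a constant $\beta\le1/\rho$ small enough that
$$\eta\le\big(2e(128\Delta)^k\big)^{-h}.$$
Apply the construction to the games of Theorem 3.1; this takes polynomial time. Let $\tau=km-m/h$.

If $\mathrm{val}(\Pi)\le\beta$, then Lemma 3.4 gives
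$$\Pr[\mathsf{opt}\le\tau]\le e^m(128\Delta)^{km}\eta^{m/h}\le2^{-m}<1/10.$$
If $\mathrm{val}(\Pi)\ge1-\beta$, then by Lemma 3.3, with probability at least $9/10$, a $(k-\varepsilon)$-approximate solution has power at most $(k-\varepsilon)(1+2/h)m<\tau$. A polynomial time algorithm with this ratio would thus put NP in BPP. □

**Proof of Corollary 1.4:** MPSN contains MP$k$-ECS as a special case. For node weights, delete the cost 0 edges of the network above and give all its nodes weight 1. Then add the following, with all new nodes having weight 0:

- a root $s$, joined to each hub node by $k$ internally disjoint paths of length 2;
- for each client $C$, a terminal $t_C$, joined in the same way to each node of $C$.

Require $k$ edge-disjoint paths from each $t_C$ to $s$. A feasible solution contains at least $k$ edges between each client and the hub. Conversely, any such edges extend to a feasible solution by adding nodes of weight 0. By (∗), the optimum is unchanged. □

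**Proof of Theorem 1.5:** Use the games of Theorem 3.2, with $D=R$, $\beta=R^{-\gamma}$, $h=1$ and $k=\lfloor R^{\gamma/16}\rfloor$. For large $R$ we have $\eta=400k^3R^{-\gamma/2}\le R^{-\gamma/4}$ and $128\Delta\le R^2$.

For a satisfiable formula, $\mathsf{opt}\le3m$ with probability at least $9/10$. For an unsatisfiable one, Lemma 3.4 with $\tau=\lfloor\gamma km/32\rfloor$ gives
$$\Pr[\mathsf{opt}\le\tau]\le e^mR^{\gamma km/16}R^{-\gamma km/8}\le2^{-m}.$$
The gap is therefore at least $\gamma k/96=2^{\Omega(\ell)}$.

The network is built in time $n_0^{O(\ell)}$. Take $\ell=\lceil\log^\alpha n_0\rceil$, where $\alpha$ is a constant with $(1+1/\alpha)(1-\varepsilon)<1$. Then the reduction is quasi-polynomial and $\log^{1-\varepsilon}n=o(\ell)$. So the gap exceeds $2^{\log^{1-\varepsilon}n}$ for large $n_0$. □

We now turn to the two lemmas.

**Proof of Lemma 3.3:** Let $\phi$ be an optimal labeling. In every client and every supplier, *select* the label node that $\phi$ assigns to its type. This selects $m+m/h$ nodes.

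Call a client *unhappy* if its selected node has fewer than $k$ selected neighbors in $\Gamma$. Every other client uses $k$ edges between selected nodes. An unhappy client uses its reserve edges, which adds $2k$ nodes.

Call $u\in U$ *poor* if $\phi$ violates more than half of its constraints. The poor nodes have total degree at most $2q/\rho$, so at most $2m/\rho$ clients have a poor type.

For any other client, the number of selected neighbors is a sum of independent indicators. Its mean $\nu$ equals $\rho$ times the fraction of satisfied constraints at the type of the client. Thus $\nu\ge\rho/2\ge2k$. By Chebyshev's inequality, the client is unhappy with probability at most $4/\nu\le8/\rho$.

The expected number of added nodes is therefore at most $2k\cdot10m/\rho=m/(10h)$. By Markov's inequality, at most $m/h$ nodes are added with probability at least $9/10$. □

Call a set $Z$ of label nodes *admissible* if $|Z|\le km$ and $Z$ has at most $k$ nodes in each client. Let $\mu(Z)$ be the sum of $\mu(xy)$ over the client–supplier pairs $xy$ inside $Z$.

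**Lemma 3.5** *If $\mathrm{val}(\Pi)\le\beta$, then $\mu(Z)\le\eta m$ for every admissible $Z$.*

**Proof:** Let $L=1/\sqrt\beta$. Call a supplier *heavy* if it contains more than $L$ nodes of $Z$, and *light* otherwise. Write $\mu(Z)=\mu_{heavy}+\mu_{light}$ accordingly.

Fix a supplier $S$ of type $w$, and let $q_{uw}$ be the number of constraints joining $u$ and $w$. For every client label node $x$ of type $u$,
$$\sum_{y\in S}\mu(xy)=\frac{\rho\,q_{uw}}{M\deg(u)\deg(w)}.$$
At most $kMh\deg(u)$ nodes of $Z$ have type $u$. Summing over $u$, we see that $S$ contributes at most $kh\rho$ to $\mu(Z)$. There are at most $km/L$ heavy suppliers, so $\mu_{heavy}\le k^2h\rho m/L$.

To bound $\mu_{light}$, label the nodes of $\Pi$ independently at random. For each node, choose a uniformly random client or supplier of its type. Then choose a uniformly random node of $Z$ in it and use its label. If there is no such node, use any label.

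Consider a pair $xy$ inside $Z$, of types $u$ and $w$, with $y$ in a light supplier. Both $x$ and $y$ are chosen with probability at least
$$\frac1{Mh\deg(u)\cdot k}\cdot\frac1{M\deg(w)\cdot L}.$$
For fixed $u,w$, these events are disjoint. When the pair $xy$ is chosen, exactly $\mu(xy)M\deg(u)\deg(w)/\rho$ constraints joining $u$ and $w$ are satisfied.

The expected number of satisfied constraints is therefore at least $\mu_{light}/(\rho MhkL)$. It is also at most $\beta q$, so $\mu_{light}\le\beta Lk\rho m$. Altogether,
$$\mu(Z)\le(k^2h+k)\rho\sqrt\beta\,m\le\eta m.$$
□

**Proof of Lemma 3.4:** Put $T=km-\tau\ge1$. A *core* is a graph consisting of a tree and two further edges between nodes of the tree. We show that $\mathsf{opt}\le\tau$ forces $\Gamma$ to contain a certain configuration of cores, and then bound the expected number of such configurations.

*The configuration.* Suppose that $\mathsf{opt}\le\tau$, and take $km$ edges as in (∗). Suppose that $f$ of them are reserve edges. These occupy $2f$ nodes outside $\Gamma$. The other $km-f$ edges form a subgraph $H$ of $\Gamma$ on at most $\tau-2f$ nodes. Thus $V(H)$ is admissible and $|E(H)|\ge|V(H)|+T$.

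Delete every component of $H$ that has no more edges than nodes. The inequality is preserved, so $l\ge1$ components remain. Each of them has a spanning core, and these cores have $|V(H)|+l$ edges in total. Hence $\Gamma$ contains a *witness*, which consists of:

- a sequence of $l\ge1$ node-disjoint cores, whose node sets have an admissible union $Z$ with $|Z|\le\tau$;
- a set of $j=\max\{T-l,0\}$ edges inside $Z$ that are not in the cores.

The edges of a witness are distinct. So a given witness appears in $\Gamma$ with probability equal to the product of $\mu$ over its edges. Call this product its *weight*, and define the weight of a core in the same way.

*The cores.* We bound the total weight of all possible cores on $s$ label nodes. There are at most $4^s$ shapes of rooted trees on $s$ nodes, and at most $2Rm$ choices for the root. By (5), summing over the image of each further node contributes a factor of at most $\Delta$. Each of the two extra edges contributes a factor of at most $s^2\rho/M$. The total is at most
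$$4^s\Delta^{s-1}s^4\cdot\frac{2Rm\rho^2}{M^2}\le(64\Delta)^s\,\eta.\tag{6}$$
Here we used $s^4\le16^s$ and $2Rm\rho^2/M^2=2Rqh\rho^2/M\le2h\rho\beta\le\eta$.

*The remaining edges.* Once the cores are fixed, so is the admissible set $Z$. By Lemma 3.5, the total weight of all choices of the $j$ remaining edges is at most
$$\frac{\mu(Z)^j}{j!}\le\eta^j\frac{m^j}{j!}\le\eta^je^m.\tag{7}$$

Fix the sequence of sizes of the cores. We have $l+j\ge T$ and $\eta\le1$. So by (6) and (7), the witnesses with these sizes have total weight at most $(64\Delta)^\tau\eta^Te^m$. There are at most $2^\tau$ sequences of positive integers with sum at most $\tau$. The expected number of witnesses in $\Gamma$ is therefore at most $e^m(128\Delta)^\tau\eta^T$, which proves the lemma. □
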